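# Honest Degree Determines the Asymptotic Workload of Byzantine Decentralized Learning on Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

MoNNA, due to Farhadkhani et al., lets $n$ nodes share the cost of non-convex learning when $f\le n/11$ of them are Byzantine. Under synchrony it tolerates a graph that changes in every round, provided the degree is at least $n-f$. How far can this requirement be lowered?

We answer for nodes with a common data distribution and initial model, on undirected graphs that an adversary chooses adaptively, but before each round's data are drawn. We construct an algorithm with which any honest node that always has $h$ honest neighbors reaches $\epsilon$-stationarity in $O(1/(h\epsilon^2))$ rounds of one gradient each, once $\epsilon$ is polynomially small in $1/n$. It needs no connectivity, no honest majority and no signatures. This rate is optimal among all algorithms, even on fault-free regular graphs that always connect the node to more than half of the network. We also prove that a guarantee based on the node's own degree is impossible if links are directed or if the adversary sees the current data before choosing the graph.

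## 1 Introduction

A node joins a decentralized learning system in order to compute fewer gradients than it would alone. On a smooth non-convex loss, local SGD needs $\Theta(1/\epsilon^2)$ gradients to bring the expected squared gradient norm below $\epsilon$ [2, 10]. Farhadkhani et al. [7] showed that much of the saving survives Byzantine nodes: their algorithm MoNNA needs $O((1+f)/(n\epsilon^2))$ gradients per node when $n\ge 11f$. They also observed that, under synchrony, their theorem covers arbitrarily changing $k$-regular graphs with $k\ge n-f$.

Such graphs are almost complete. Guarantees for sparser graphs assume that the honest nodes are well connected, so that their models stay close [9, 12, 21]. Yet the objective of [7] does not ask for agreement. Each honest node only needs a stationary point of its own. This leads to our question:

**What speedup can a node be guaranteed if an adversary rewires the network in every round, and promises only to leave it a few honest neighbors?**

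**Contributions.** We work with identical data distributions, a common initial model, synchronous rounds, and undirected graphs chosen before the current data are drawn.

1. **An algorithm.** With Stagger, an honest node that always has $h$ honest neighbors gains a factor $\Omega(h)$ over local SGD, once $\epsilon\le 1/\mathrm{poly}(n)$. Nothing is assumed about the rest of the network. For $k$-regular graphs, the condition $k\ge n-f$ becomes $k>f$, where $f$ now only bounds the number of Byzantine *neighbors*.

2. **Matching lower bounds.** No algorithm gains more than $O(k)$ on adaptive $k$-regular graphs, even without faults and even if the node always lies in a component of more than $n/2$ nodes. With directed links, or with a graph chosen after the current data, a node of arbitrarily large degree may gain only a constant factor.

3. **The cost of changing neighbors.** Without faults we determine the complexity up to logarithmic factors, outside the asymptotic regime as well (Corollary 2, which assumes $L\Delta/\epsilon\gtrsim n$ and $\sigma^2/\epsilon\gtrsim 1$). A term proportional to $n/h$ appears, so some polynomial restriction on $\epsilon$ in item 1 is unavoidable.

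**Technical challenges.** The adversary can separate honest nodes until their models lie in different basins, and then mix them. Averaging those models can destroy their progress, and a gradient at one model is useless at another. A node benefits only if its neighbors work at *its* model, but they have other neighbors who want the same. Fixed priorities let a Byzantine node capture all the help forever, while rotating priorities favor each node only once every $n$ turns. We instead make each node earn its priority by showing a model of low loss, against a schedule that is stricter for higher priorities. A node that loses a helper then receives a better model in exchange.

## 2 Preliminaries: Model and Problem Formulation

The nodes are indexed by $[n]$, with $n\ge2$. An unknown fixed set $\mathcal H$ of them is honest. Honest nodes draw independent data $\omega\sim\mathcal D$ and access the loss $Q(\theta)=\mathbb E[q(\theta,\omega)]$ only through unbiased gradients $\nabla q(\theta,\omega)$. They share a model $\theta_0\in\mathbb R^d$ with $Q(\theta_0)-\inf Q\le\Delta$.

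**Assumption 1** (Smoothness). $\nabla Q$ is $L$-Lipschitz.

**Assumption 2** (Bounded variance). For some $\sigma>0$ and all $\theta$, $\mathbb E\|\nabla q(\theta,\omega)-\nabla Q(\theta)\|^2\le\sigma^2$.

**Definition 1.** A node with output $\hat\theta$ reaches *$\epsilon$-stationarity* if $\mathbb E\|\nabla Q(\hat\theta)\|^2\le\epsilon$.

We write $R_0=L\Delta/\epsilon$ and $B_0=\sigma^2/\epsilon$. When both exceed a constant, local SGD needs $\Theta(R_0B_0)$ gradients. All constants hidden in $O$, $\Omega$ and $\Theta$ below are universal.

### 2.1 Dynamic graphs

Each round proceeds in this order.

1. Every honest node chooses a query point.
2. The adversary, knowing $Q$ and everything so far, chooses an undirected graph.
3. Every honest node draws one data point and computes one gradient.
4. Every honest node sends a message to its neighbors. Byzantine nodes see all data drawn so far and send arbitrary, possibly conflicting, messages to their neighbors.

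Receivers know the index of the sender. As in MoNNA, there is one gradient per round, so the *workload* is the number $T$ of rounds. A node has *honest degree* $h$ if it has at least $h$ honest neighbors in every round. Algorithms know $n,h,L,\sigma,\Delta,\epsilon$.

### 2.2 Normalization

Let $\rho=\sqrt\epsilon/6$ and $\theta(x)=\theta_0+\frac{\rho}{2L}x$. Our algorithms work with

$$F(x)=\frac{2L}{\rho^2}\big(Q(\theta(x))-Q(\theta_0)\big)+\sqrt{4+\|x\|^2}-2 .$$

Its gradient is $1$-Lipschitz. For any $R\ge72R_0+2$,

$$F(0)=0,\qquad F(x)\ge\|x\|-R,\qquad \|\nabla Q(\theta(x))\|\le\rho\,(\|\nabla F(x)\|+1).\tag{1}$$

One gradient of $q$ gives an unbiased *sample* $G(x)$ of $\nabla F(x)$, with variance at most $B$ for any $B\ge36B_0$.

### 2.3 Robust estimates

We write $\operatorname{clip}_\Lambda$ for the projection onto the ball of radius $\Lambda$ around the origin. The *robust center* of $\kappa$ vectors is the one among them around which the smallest ball contains more than $\kappa/2$ of them. A *robust estimate* from a batch splits it into $\kappa$ equal groups and returns the robust center of their means. This is the standard median-of-means method [13].

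## 3 Stagger: Our Algorithm

Time is divided into *epochs*, each made of many SGD *steps*. A node starts each epoch from a model called its *checkpoint*. The algorithm has three components.

**Value tests.** Since $F(c)=\int_0^1\langle\nabla F(sc),c\rangle\,ds$, a node can estimate the loss of any model from its own gradients. If $\|c\|>6R$, we set $\hat F(c)=+\infty$. Otherwise $\hat F(c)$ is the robust center of $\kappa$ independent copies of

$$\frac1v\sum_{j=1}^v\langle G(s_jc),c\rangle,\qquad s_j\text{ independent and uniform in }\Big[\tfrac{j-1}v,\tfrac jv\Big].$$

A test costs at most $V=\kappa v$ gradients.

**Staggered schedules.** In epoch $e$, node $l$ is expected to hold a checkpoint of loss at most $(5l-e)\delta$. A node that meets $l$ tests this claim and, if it passes, *approves* $l$. Each node computes gradients for its *leader*, the smallest index it has approved. It also shows its leader's checkpoint to everyone it meets.

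**Learned weights.** A node does not try to identify its honest helpers. It weights each sender, and tunes the weights by online gradient descent against fresh gradients of its own.

**Parameters.** Let $\kappa$ be the least positive integer with $\kappa\ge48\ln R$, where $N=n\kappa$ and $R=72R_0+10^8N^7$. Thus $\kappa=O(\log(n+R_0))$. Let $B$ be the least multiple of $\kappa N$ that is at least $36B_0+N^3$. Set

$$\tau=\frac BN,\quad \delta=\frac Rn,\quad \ell=\Big\lceil\frac{2048N\delta}h\Big\rceil,\quad M=6n+1,$$

$$\gamma=\frac1{32B},\quad \eta=\frac1{72N^{3/2}\sqrt\ell},\quad v=\lceil6R\rceil+2592n^2B .$$

---

**Algorithm 1: Stagger at an honest node $j$**

**Initialization:** $c_j=0$.

**In each epoch** $e=0,\dots,M-1$, set $x_j=c_j$ and $w=0\in[0,1]^n$. Clear the queue, the approvals and the stored offers. Then run $\ell$ steps, each with four phases of $\tau$ rounds.

1. **Probe.** Compute a robust estimate $a$ from $\tau$ samples at $x_j$.

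2. **Exchange.** Set $A_l=0$ for all $l$. In each round, send:
   - $c_j$ and $x_j$;
   - the index $\mu$ of the leader and its tested checkpoint, if there is a leader;
   - a fresh sample at $x_\mu$, if $x_\mu$ was received from $\mu$ earlier in this phase.

   On a message from node $l$:
   - queue its checkpoint, if it is the first from $l$ in this epoch;
   - if it names a leader of index less than $j$, store that leader's checkpoint as an *offer*, keeping only the first offer from $l$ in this epoch;
   - if it names $j$ as leader, carries a sample $y$, and $\|A_l\|\le1$, add $\operatorname{clip}_1(\gamma y)$ to $A_l$.

3. **Update.** Let $b$ be the mean of $\tau$ fresh samples at $x_j$, clipped at $32N^{3/2}$. If $\|a\|\ge7N$, set $x_j\leftarrow x_j-a/\|a\|$. Otherwise let $z=\sum_lw_lA_l$, set $x_j\leftarrow x_j-z$, and replace each $w_l$ by the projection of $w_l-\eta\langle A_l,2z-b\rangle$ onto $[0,1]$.

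4. **Audit.** Spend $\tau$ gradients on value tests of the queued checkpoints, resuming any unfinished test. Approve $l$ if its checkpoint $c$ satisfies $\hat F(c)\le(5l-e+1)\delta$.

**At the end of the epoch**, spend $nV$ rounds testing $x_j$ and the offers. Replace $c_j$ by the one with the lowest finite estimate, if there is one.

**Output:** Draw $K=32nM\kappa$ of the $M\ell$ steps independently and uniformly. At the starting point of each, compute a robust estimate from $36\kappa B$ samples. Return $\theta(x)$ for the point $x$ whose estimate has the smallest norm.

---

## 4 Theoretical Analysis

### 4.1 Main convergence result

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold in the model of Section 2, with any number of Byzantine nodes, and let $1\le h<n$. Algorithm 1 runs for*

$$T=O\left(\frac{(R_0+N^7)(B_0+N^3)}{h}\right)\ \text{ rounds},\qquad N=O\big(n\log(n+R_0)\big).$$

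*Every honest node of honest degree $h$ reaches $\epsilon$-stationarity. In particular, $T=O(L\Delta\sigma^2/(h\epsilon^2))$ when $R_0\ge N^7$ and $B_0\ge N^3$.*

*Proof sketch.* Suppose that node $i$ is on schedule. Its honest neighbors approve it soon after meeting it. If they work for $i$, it collects enough honest samples to meet its next deadline. If one works for a smaller index, $i$ receives a tested checkpoint that meets a stricter schedule, and hence its own next deadline. This holds even if that checkpoint came from a Byzantine node. The schedule eventually falls below $\inf F$, so $i$ must first visit many nearly stationary points. Appendix B gives the proof. ∎

**Communication.** Each honest message contains at most four vectors and one index. No signatures or broadcast primitives are used.

| Method | Topology | Byzantine nodes | Workload as $\epsilon\to0$ |
|---|---|---|---|
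| Local SGD | any | any number | $O(R_0B_0)$ |
| MoNNA [7] | degree at least $n-f$ | $f\le n/11$ | $O(R_0B_0(1+f)/n)$ |
| Stagger | honest degree $h$ | any number | $O(R_0B_0/h)$ |

*Table 1: Guarantees in the model of Section 2.*

### 4.2 The fault-free case

Without faults, tests and weights can be dropped, and the dependence on $n$ becomes mild.

**Theorem 2.** *In the setting of Theorem 1 with all nodes honest, there is an algorithm with which every node of honest degree $h$ reaches $\epsilon$-stationarity in*

$$T=O\left(\frac{(R_0+n)\,\big((1+B_0)\log(n+R_0)+n\big)}h\right)\ \text{ rounds}.$$

## 5 Lower Bounds

The following bounds apply to all randomized algorithms whose guarantee holds in every dimension.

**Theorem 3.** *There is a universal constant $C$ such that the following holds when $B_0\ge C$ and $R_0\ge C\ln n$. To guarantee $\epsilon$-stationarity at node 1 under Assumptions 1 and 2, every algorithm needs the stated number of rounds. In (b)–(e), all nodes are honest.*

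**(a) Small component.** *If the graph is static and the component of node 1 consists of $h+1\geq 2$ honest nodes and any number of silent Byzantine nodes, then $T=\Omega(R_0B_0/h)$.*

**(b) Giant component.** *Let $k\ge2$, $m\ge1$ and $n=(2m+1)(k+1)$. Some adversary keeps the graph $k$-regular, always connects node 1 to more than $n/2$ nodes, and forces $T=\Omega(R_0B_0/k)$.*

**(c) Changing neighbors.** *For $1\le h<n$, some periodic sequence of graphs gives node 1 degree $h$ and forces $T=\Omega\big(R_0\min\{B_0,n/h\}/\ln n\big)$.*

**(d) Graph chosen after the data.** *Let $n=2h+1$. An adversary that chooses the graph after seeing the round's data can give node 1 degree $h$ and force $T=\Omega(R_0B_0)$.*

**(e) Directed links.** *If node 1 hears all other nodes and they hear nobody, then $T=\Omega(R_0B_0)$.*

Part (a) is a direct consequence of Arjevani et al. [2], included for completeness. Part (b) shows that the limit is not caused by small components. On a static connected graph, the speedup for small $\epsilon$ is proportional to the number of nodes [14]. An adaptive adversary instead disconnects a useful gradient before it can travel a second hop.

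**Corollary 1.** *Consider dynamic $k$-regular graphs in which each honest node has at most $f<k$ Byzantine neighbors, and let $k+1$ divide $n$. When $R_0\ge N^7$ and $B_0\ge N^3$, and the hypothesis of Theorem 3 holds, the optimal workload in the model of Section 2 is*

$$\Theta\left(\frac{L\Delta\sigma^2}{(k-f)\,\epsilon^2}\right).$$

*Proof.* Apply Theorem 1 with $h=k-f$. For the lower bound, apply Theorem 3(a) to disjoint cliques, with $f$ silent nodes in the clique of node 1. ∎

**Corollary 2.** *Suppose that all nodes are honest, $B_0\ge C$ and $R_0\ge Cn$. Up to factors logarithmic in $R_0$, the optimal worst-case workload for a node of degree $h$ is*

$$R_0\cdot\min\Big\{B_0,\ \frac{B_0+n}h\Big\}.$$

*Proof.* For the upper bound, use the better of Theorem 2 and local SGD. For the lower bound, combine Theorem 3(a) and (c), since the minimum is at most $B_0/h+\min\{B_0,n/h\}$. ∎

## 6 Conclusion & Discussion

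In our model, and for small $\epsilon$, a node's worst-case speedup is its honest degree up to a constant factor. This does not replace MoNNA, which also handles asynchrony, heterogeneous data and graphs chosen after the data, and whose lower-order terms are much smaller. We have not optimized the exponents in Theorem 1. Theorem 3(d) uses irregular graphs, and we leave open whether it holds on regular ones.

**Byzantine learning on sparse graphs.** He et al. [12], Wu et al. [21] and Gaucher et al. [9] require the Byzantine weight to be small relative to a spectral quantity of the honest graph. The impossibility result of [9] concerns robust averaging, which we do not need. Peng et al. [16] treat strongly convex losses on time-varying graphs whose honest nodes communicate often enough. Zhang et al. [24] reach the fault-free rate on a static connected honest graph, modelling Byzantine nodes by corrupted data distributions. A condition on degrees alone appears for bandits in Zhu et al. [25]. We know of no earlier non-convex guarantee that depends on the degree alone.

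**Fault-free networks.** Analyses on time-varying graphs assume mixing over bounded windows [1, 14]. Vogels et al. [19] show that the spectral gap understates the benefit of neighbors when data are identical. Tyurin and Richtárik [18] give near-optimal time complexities for networks with fixed bounds on link delays. Our network model follows Kuhn et al. [15], without their connectivity assumption.

**Borrowed ideas.** Judging received models by one's own loss appears in Zeno [22], UBAR [11] and Basil [6]. Learning aggregation weights from trusted data appears in ByGARS and MeritFed [17]. Estimating loss differences from gradients at random points of a segment is used in [5]. Tying timing to node indices recalls synchronous leader election [8]. Our hard loss and its random rotation come from [2, 4], and tracking progress along causal paths follows [18, 20]. The new ingredients are the staggered schedule, which turns each lost helper into progress, and the graph constructions of Theorem 3.

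## A Basic Tools

Throughout Appendices A and B, $R\ge72R_0+2$ and $\kappa\ge48\ln R$.

**Lemma 1.** *If $\|\hat x\|\le R^2$ always, and $\|\nabla F(\hat x)\|\le4$ with probability at least $1-R^{-4}$, then $\mathbb E\|\nabla Q(\theta(\hat x))\|^2\le\epsilon$.*

*Proof.* Smoothness and (1) give $\|\nabla F(0)\|^2\le2R$. Hence $\|\nabla F(\hat x)\|+1\le3R^2$ always. By (1), the expectation is at most $25\rho^2+9\rho^2\le\epsilon$. ∎

**Lemma 2.** *Suppose that $\kappa$ independent vectors each have mean squared distance at most $s^2$ from a point $g$. Their robust center is within $6s$ of $g$, except with probability $R^{-6}$.*

*Proof.* Each vector is within $2s$ of $g$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\kappa/8}\le R^{-6}$. The selected ball then has radius at most $4s$ and contains one of these vectors. ∎

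We also use a bound on clipping. Let $Y$ have mean $g$ and variance at most $s^2$, with $\|g\|\le\Lambda/2$. Since $(t-\Lambda/2)_+\le t^2/(2\Lambda)$,

$$\|\mathbb E\operatorname{clip}_\Lambda(Y)-g\|\le\mathbb E\big(\|Y-g\|-\Lambda/2\big)_+\le\frac{s^2}{2\Lambda}.\tag{2}$$

Clipping is $1$-Lipschitz, so $\operatorname{clip}_\Lambda(Y)$ also has variance at most $s^2$.

## B Proofs of the Upper Bounds

### B.1 Skeleton of the proof of Theorem 1

Fix an honest node $i$ of honest degree $h$. The parameter choices give

$$2048\frac{RB}n\le\ell\tau h\le4096\frac{RB}n,\qquad \ell h\ge2048R,\qquad \tau\ge4n,\qquad n^2V\le\frac{8RB}n.\tag{3}$$

The last inequality uses $v\le7R+2592n^2B$, $n^3\kappa\le B$ and $2592n^5\kappa\le R$. The first gives $\gamma\ell\tau h\ge64\delta$.

In a given epoch, let $U$ be the number of samples that $i$ receives from honest nodes naming it as leader. Let $S$ be the number of its steps that start at a point with $\|\nabla F\|<1$, and let $x_{\rm end}$ be its last iterate.

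**Step-I: Value tests are accurate.**

**Lemma 3.** *A value test of a point with $\|c\|\le6R$ satisfies $|\hat F(c)-F(c)|\le\delta$, except with probability $R^{-6}$.*

**Step-II: Honest samples give descent.**

**Lemma 4.** *In each epoch, except with probability $(\ell+1)R^{-6}$,*

$$F(x_{\rm end})-F(c_i)\le-\frac\gamma4U+\gamma n\tau S+\frac3{64}\gamma\ell\tau h .$$

**Step-III: A node on schedule is either helped or compensated.**

**Lemma 5.** *Suppose that the value tests of all honest nodes are accurate in the sense of Lemma 3, and that $F(c_i)\le(5i-e)\delta$ in epoch $e$. Then either $U\ge\ell\tau h/2$, or $i$ stores an offer $c$ with $F(c)\le(5i-e-3)\delta$.*

### B.2 Proof of Theorem 1

Assume the conclusion of Lemma 3 for all tests by honest nodes, of which there are at most $2n^2M$. Assume also the conclusion of Lemma 4 in all epochs.

Suppose that $S\le\ell/(32n)$ in every epoch. We show by induction that the checkpoint of $i$ after $e$ epochs satisfies

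$$F(c_i)\le(5i-e)\delta.\tag{4}$$

This holds for $e=0$. Assume it for some $e<M$. If $U\ge\ell\tau h/2$, Lemma 4 gives

$$F(x_{\rm end})-F(c_i)\le\gamma\ell\tau h\Big(-\frac18+\frac1{32}+\frac3{64}\Big)\le-3\delta .$$

So in both cases of Lemma 5, some candidate at the end of the epoch has loss at most $(5i-e-3)\delta$. This is at most $5R$, so by (1) the candidate has norm at most $6R$ and a finite estimate. The selected candidate is worse by at most $2\delta$. This proves (4) for $e+1$.

For $e=M$, (4) gives $F(c_i)\le-(n+1)\delta<-R$, which contradicts (1). Hence some epoch has $S>\ell/(32n)$.

More than a fraction $1/(32nM)$ of all steps therefore start at a point with $\|\nabla F\|<1$. The output stage draws such a point except with probability $e^{-\kappa}\le R^{-6}$. By Lemma 2, each of its $K$ estimates has error at most $1$, except with probability $R^{-6}$. If none of these events fails, the selected point has $\|\nabla F\|\le3$.

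By (3), $n\ell\le4096NR$. Thus we excluded $2n^2M+M(\ell+1)+K+1\le R^2$ events of probability at most $R^{-6}$ each. Checkpoints always have norm at most $6R$, and each step has length at most $2n$ because $\|A_l\|\le2$. So every iterate has norm at most $6R+2n\ell\le R^2$. Lemma 1 now gives $\epsilon$-stationarity.

Finally, $T=M(4\tau\ell+nV)+36\kappa BK$. By (3), this is $O(RB/h+RB/n+N^2B)=O(RB/h)$. ∎

### B.3 Proof of Lemma 3

The point $c$ is fixed before the randomness of its test is drawn, so each copy is unbiased for $F(c)$. On an interval of length $1/v$, the function $s\mapsto\langle\nabla F(sc),c\rangle$ varies by at most $\|c\|^2/v\le\|c\|$. Each of the $v$ independent terms thus has variance at most $\|c\|^2(B+1)\le72R^2B$. Their mean has variance at most $72R^2B/v\le(\delta/6)^2$. Apply Lemma 2. ∎

### B.4 Proof of Lemma 4

Each group mean in a probe has variance at most $\kappa B/\tau\le N^2$. By Lemma 2, all $\ell$ probes of the epoch have error at most $6N$, except with probability $\ell R^{-6}$.

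Consider a step from $x$ to $x^+$. Let $g=\nabla F(x)$, and let $u\le n\tau$ be the step's contribution to $U$. If the probe is accurate and $\|a\|\ge7N$, smoothness gives

$$F(x^+)-F(x)\le-(\|a\|-6N)+\tfrac12\le-1\le-\tfrac\gamma4u.\tag{5}$$

Call the step *regular* if $\|a\|<7N$ and $\|g\|\le13N$. With accurate probes, every step either is regular or satisfies (5). Regularity is determined when the exchange phase begins. We now consider a regular step and condition on the history at that moment.

**The honest sum.** Let $\tilde g=\mathbb E\operatorname{clip}_{32B}(G(x))$. By (2), $\|\tilde g-g\|\le1/64$. For honest $j$, let $m_j$ be the number of samples added to $A_j$, and write

$$A_j=\gamma\,(m_j\tilde g+\zeta_j).$$

Whether a sample from $j$ is added in a given round depends only on the graph, the state of $j$ and the current $A_j$. All three are fixed before that round's data are drawn. Hence the summands of the $\zeta_j$ are centered and mutually orthogonal. With $m=\sum_{j\in\mathcal H}m_j$ and $\zeta=\sum_{j\in\mathcal H}\zeta_j$, we get

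$$\mathbb E\zeta=0,\qquad\mathbb E\|\zeta_j\|^2\le B\,\mathbb Em_j,\qquad\mathbb E\|\zeta\|^2\le B\,\mathbb Em .$$

A sample from $j$ is discarded only if the final $A_j$ has norm above $1$. This forces $\|\zeta_j\|>32B-14N\tau=18B$, which has probability at most $\mathbb Em_j/(324B)$. At most $\tau\le B$ samples from $j$ are then lost. Therefore $\mathbb Eu\le2\,\mathbb Em$.

Let $z^*=\sum_{j\in\mathcal H}A_j$. Since $m\le n\tau\le B$ and $\gamma B=1/32$,

$$\mathbb E\big[-\langle g,z^*\rangle+\tfrac32\|z^*\|^2\big]\le\gamma\,\mathbb Em\,\Big(-\langle g,\tilde g\rangle+\tfrac3{32}\big(\|\tilde g\|^2+1\big)\Big).$$

If $\|g\|\ge1$, the last factor is at most $-(\frac{63}{64}-\frac9{32})\|g\|^2\le-\frac12$. Otherwise it is at most $\frac1{64}+\frac9{32}\le\frac12$. Writing $I=\mathbf 1\{\|g\|<1\}$, we obtain

$$\mathbb E\big[-\langle g,z^*\rangle+\tfrac32\|z^*\|^2+\tfrac\gamma4u\big]\le\gamma n\tau I.\tag{6}$$

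**Comparison with the actual step.** Let $\bar b=\mathbb Eb$ and $\beta=\|\bar b-g\|$. By (2), $\beta\le N/(64N^{3/2})$, so $\beta^2\le\gamma\tau/128$. Define the convex function

$$\psi(w')=-\Big\langle b,\sum_lw'_lA_l\Big\rangle+\Big\|\sum_lw'_lA_l\Big\|^2,$$

and let $w^*$ be the indicator vector of $\mathcal H$. Smoothness and Young's inequality give

$$F(x^+)-F(x)\le-\langle g,z\rangle+\tfrac12\|z\|^2\le\psi(w)+\langle b-\bar b,z\rangle+\tfrac12\beta^2,$$

$$\psi(w^*)\le-\langle g,z^*\rangle+\tfrac32\|z^*\|^2-\langle b-\bar b,z^*\rangle+\tfrac12\beta^2 .$$

Combining them yields

$$F(x^+)-F(x)\le-\tfrac\gamma4u+\gamma n\tau I+\beta^2+\big(\psi(w)-\psi(w^*)\big)+X,\tag{7}$$

where

$$X=\langle b-\bar b,z-z^*\rangle-\langle g,z^*\rangle+\tfrac32\|z^*\|^2+\tfrac\gamma4u-\gamma n\tau I .$$

The samples that form $b$ are drawn after $z$ and $z^*$ are fixed. Together with (6), this gives $\mathbb EX\le0$. The vectors $z^*$ and $z-z^*$ have norm at most $2n$, so

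$$|X|\le128nN^{3/2}+26nN+6n^2+\tfrac1{32}\le161nN^{3/2}.$$

**Summing over the epoch.** Set $X=0$ in steps that are not regular. By Azuma's inequality [3], $\sum X\le161nN^{3/2}\sqrt{2\kappa\ell}$, except with probability $e^{-\kappa}\le R^{-6}$.

The weight update is projected online gradient descent on the functions $\psi$ over $[0,1]^n$. Their partial derivatives are bounded by $2(4n+32N^{3/2})\le72N^{3/2}$. The regret of this method against $w^*$, starting from $0$, is at most $\|w^*\|^2/(2\eta)+\frac\eta2\sum\|\nabla\psi(w)\|^2$ for every sequence of convex functions [23]. Here this is at most $72nN^{3/2}\sqrt\ell$.

These two bounds total at most $300N^{5/2}\sqrt\ell$. Since $\gamma\tau=1/(32N)$ and $\ell h\ge2048\cdot10^8N^7$,

$$\frac{300N^{5/2}\sqrt\ell}{\gamma\ell\tau h}\le\frac{9600N^{7/2}}{\sqrt{\ell h}}\le\frac5{128}.$$

The terms $\beta^2$ add at most $\gamma\ell\tau/128$. Summing (5) and (7) proves the lemma. ∎

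### B.5 Proof of Lemma 5

Suppose that an honest node sends $i$ a message naming a leader of index less than $i$. From that node, $i$ stores the checkpoint $c$ of some approved $\mu<i$. Since $c$ passed an accurate test,

$$F(c)\le(5\mu-e+2)\delta\le(5i-e-3)\delta .$$

Now suppose that this never happens. A *contact* is a pair consisting of an exchange round and an honest neighbor of $i$ in that round. The epoch has at least $\ell\tau h$ contacts. Links are undirected, so a contact carries messages both ways.

Fix an honest $j$. At its first contact it queues $c_i$. Its queue receives fewer than $n$ checkpoints in the whole epoch, so it finishes testing $c_i$ within $\lceil nV/\tau\rceil$ audit phases, unless the epoch ends first. At most $nV+\tau$ of its contacts precede this moment. The test approves $i$, because $\|c_i\|\le 6R$ and $F(c_i)\le(5i-e)\delta$.

At every later contact, the leader of $j$ has index at most $i$, and so equals $i$. Each such contact delivers a sample, except possibly the first one in each step. By (3),

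$$U\ge\ell\tau h-n(nV+\tau+\ell)\ge\ell\tau h\Big(1-\frac1{256}-\frac18-\frac14\Big)\ge\frac{\ell\tau h}2 .\qquad∎$$

### B.6 Proof of Theorem 2

For this proof, take $R=\lceil72R_0\rceil+3n$, $B=\lceil36B_0\rceil$, $\kappa=\lceil48\ln R\rceil$ and $\tau=\lceil(36\kappa B+n)/h\rceil$. The algorithm runs $2R$ steps of $\tau$ rounds. All nodes start *active* at $x_j=0$, with default output $\theta_0$.

Active nodes announce their points in every round. The leader of any node is the smallest active index that it met earlier in the current step. A node with a leader samples at the leader's point, and announces the leader's index, the point and the sample. At the end of a step, an active node $j$ applies the first rule that fits.

1. If a neighbor named a leader $\mu<j$, adopt $x_\mu$.
2. If fewer than $36\kappa B$ samples were addressed to $j$, become inactive.
3. Form a robust estimate $a$ from the first $36\kappa B$ of them. If $\|a\|\le3$, output $\theta(x_j)$ and become inactive. Otherwise move to $x_j-a/\|a\|$.

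Delivery of a sample is decided before it is drawn. So the samples addressed to $j$, ordered by round and sender and padded with fresh ones if too few arrive, are independent and identically distributed. By Lemma 2, all of the at most $2nR\le R^2$ estimates have error at most $1$, except with probability $R^{-4}$.

On this event, every node $j$ that is active after $e$ steps has $F(x_j)\le j-e$. Indeed, rule 1 gives a loss of at most $\mu-e\le j-(e+1)$, and a move under rule 3 lowers the loss by at least $\|a\|-\frac32\ge1$. As $n-2R<-R$, no node is active at the end.

If rule 1 does not apply to a node of degree $h$, each neighbor delivers a sample at every contact but its first in the step. The node then receives at least $h\tau-n\ge36\kappa B$ samples. It can therefore become inactive only through rule 3, at a point with $\|\nabla F\|\le4$. All points have norm at most $2R\le R^2$, so Lemma 1 applies. ∎

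## C Proof of the Lower Bounds

### C.1 From optimization to levels

Let the data $\omega_{j,t}$ of node $j$ in round $t$ be independent Bernoulli variables of mean $p$. Suppose that the graphs are functions of these variables only, and that Byzantine nodes are silent. Define the *level* of an honest node by $\lambda_j(0)=0$ and

$$\lambda_j(t)=\max_l\big(\lambda_l(t-1)+\omega_{l,t}\big),$$

where $l$ ranges over $j$ and the honest nodes that $j$ hears in round $t$. Equivalently, $\lambda_j(t)$ is the largest sum of data along a time-respecting walk that ends at $j$.

**Lemma 6.** *There is a universal constant $C_1$ with the following property. Let $D=\lfloor R_0/C_1\rfloor\ge1$ and $p=C_1/B_0\le1$. If $\mathbb P(\lambda_1(T)\ge D)\le1/2$, then in large enough dimension no $T$-round algorithm guarantees $\epsilon$-stationarity at node 1.*

*Proof.* We use the chain function of [4], with the properties listed in [2, Eq. (15) and Lemma 2]. It has the form $\varphi(y)=\sum_{i=1}^D\phi(y_{i-1},y_i)$ with $y_0=1$. Here $\phi$ is a fixed smooth function, bounded and with bounded gradient, that vanishes when its first argument lies in $[-\frac12,\frac12]$. Moreover:

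- $\varphi(0)-\inf\varphi\le12D$;
- $\nabla\varphi$ is $152$-Lipschitz and $\|\nabla\varphi\|_\infty\le23$;
- if $|y_D|\le1$, then some $j$ has $|y_j|\le1$ and $|\partial_j\varphi(y)|>1$.

**Adding noise.** As in [2, Section 5], we attach the noise to the next unexplored link. Let $\Theta_i(y)=(1-16d_i^2)_+^2$, where $d_i$ is the distance from $(y_i,\dots,y_D)$ to the cube $[-\frac14,\frac14]^{D-i+1}$. This function is $C^1$ and $7$-Lipschitz. Put

$$W(y)=\sum_i\Theta_i(y)\,\phi(y_{i-1},y_i),\qquad\varphi_\omega=\varphi+\Big(\frac\omega p-1\Big)W .$$

Term $i$ of $W$ has zero gradient unless $|y_{i-1}|>\frac12$ and $|y_j|<\frac12$ for all $j\ge i$. This holds for at most one $i$. So $\nabla\varphi_\omega$ is unbiased for $\nabla\varphi$, with variance $O(1/p)$.

We need the following locality property:

$$\text{on }\{y:|y_j|<\tfrac14\text{ for all }j>s\},\quad\varphi_\omega\text{ depends only on the first }s+\omega\text{ coordinates.}\tag{8}$$

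On this set, no $\Theta_i$ depends on coordinates beyond $s$, and the terms with $i\ge s+2$ vanish. This proves (8) for $\omega=1$. For $\omega=0$, note that $\varphi_0=\sum_i(1-\Theta_i)\phi(y_{i-1},y_i)$ and that $\Theta_i=1$ for $i>s$.

**Rotation.** Let $\mathbf U$ be a uniformly random $d\times D$ matrix with orthonormal columns $u_1,\dots,u_D$. Let $r=230\sqrt D$, $\nu=\sqrt{1+\|x\|^2/r^2}$ and $\pi(x)=x/\nu$. Define

$$H_\omega(x)=\varphi_\omega\big(\mathbf U^\top\pi(x)\big)+\|x\|^2/10,\qquad H=\mathbb E_\omega H_\omega .$$

The Jacobian $J=(\mathrm{Id}-\pi\pi^\top/r^2)/\nu$ of $\pi$ has norm at most $1/\nu$ and is $O(1/r)$-Lipschitz. We have $\nabla H=J\xi+x/5$, where $\xi=\mathbf U\nabla\varphi(\mathbf U^\top\pi)$ has norm at most $r/10$. Hence $\nabla H$ is $L_0$-Lipschitz for a universal $L_0$. Also $H(0)-\inf H\le12D$, and $\nabla H_\omega$ has variance $O(1/p)$.

We claim that

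$$|\langle u_D,\pi(x)\rangle|\le1\quad\Longrightarrow\quad\|\nabla H(x)\|>\tfrac12.\tag{9}$$

If $\|x\|\ge r/2$, then $\|\nabla H\|\ge\frac r{10}(1-\sqrt{4/5})>\frac12$. Otherwise $\nu\le\sqrt{5/4}$ and $|\langle\pi,\xi\rangle|\le r^2/20$. Take $j$ with $|\langle u_j,\pi\rangle|\le1$ and $|\langle u_j,\xi\rangle|>1$. Then $|\langle u_j,\nabla H\rangle|\ge\frac{19}{20\nu}-\frac\nu5>\frac12$.

Now let $\theta_0=0$, $\alpha=4L_0\sqrt\epsilon/L$ and $q(\theta,\omega)=(L\alpha^2/L_0)H_\omega(\theta/\alpha)$. Gradients are scaled by $4\sqrt\epsilon$. For large $C_1$, Assumptions 1 and 2 hold and the initial gap is at most $\Delta$.

**What a node can know.** Condition on the data and on the algorithm's coins. This fixes all graphs and levels. Consider an *ideal* execution, in which the query of $j$ in round $t$ is answered after zeroing all columns of $\mathbf U$ beyond the first $\lambda_j(t-1)+\omega_{j,t}$. By induction, the state of $j$ after round $t$ depends only on the first $\lambda_j(t)$ columns.

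Let $\alpha x$ be a query or output of a node at level $s<D$. Given the first $s$ columns, each later column is uniform on the unit sphere of a subspace of dimension at least $d-D$. Since $\|\pi(x)\|\le r$, its inner product with $\pi(x)$ has absolute value at least $\frac14$ with probability at most $16r^2/(d-D)$.

There are at most $(nT+1)D$ such events for the queries and the output of node 1. For large $d$, none occurs with probability at least $\frac34$. In that case (8) shows, round by round, that the real and ideal executions coincide.

So with probability at least $\frac14$, the output $\alpha x$ of node 1 has $|\langle u_D,\pi(x)\rangle|<\frac14$. By (9), its squared gradient norm under $Q$ then exceeds $4\epsilon$. The expectation therefore exceeds $\epsilon$ on average over $\mathbf U$, and hence for some fixed $\mathbf U$. ∎

### C.2 A sorting game

The adversary in (b) and (d) will connect node 1 to the half of the network that knows least. The next lemma shows that this half cannot be used up quickly.

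**Lemma 7.** *Let integers $y_0,y_1,\dots,y_{2m}$ start at $0$. In each round, every $y_j$ first becomes $y'_j\in\{y_j,y_j+1\}$, increasing with probability at most $p'$ given the past. The increases may be correlated. Then set*

$$y_0^+=\max\{y_0',y'_{(m)}\},\qquad y_j^+=\max\{y'_j,y_0^+\},$$

*where $y'_{(m)}$ is the $m$-th smallest of $y'_1,\dots,y'_{2m}$. If $D\ge2$ and $T\le D/(12p')$, then $y_0\ge D$ after $T$ rounds with probability at most $\frac12$.*

*Proof.* At the start of every round, all of $y_1,\dots,y_{2m}$ are at least $y_0$, and at least $m$ of them equal $y_0$. So $y_0^+\le y_0+1$. Define

$$\Psi=\frac{2^{-y_0}}{2m}\sum_{j=1}^{2m}4^{y_j},\qquad\Psi'=\frac{2^{-y_0}}{2m}\sum_{j=1}^{2m}4^{y'_j},$$

and let $\Psi^+$ be the value of $\Psi$ after the round. We have $\Psi'\ge\Psi$ and, given the past, $\mathbb E\Psi'\le(1+3p')\Psi$. There are three cases.

- If $y_0^+=y_0$, then $\Psi^+=\Psi'$.
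- If $y'_{(m)}=y_0+1$, then more than half of the $y'_j$ are already at least $y_0+1$. Raising the others at most doubles the sum, while the prefactor halves. So $\Psi^+\le\Psi'$.
- Otherwise $y'_0=y_0+1$, and $y_j^+\le y_j+1$ for all $j$. So $\Psi^+\le2\Psi\le\Psi'+\Psi$.

The third case has probability at most $p'$, so $\mathbb E\Psi^+\le(1+4p')\Psi$. Initially $\Psi=1$, and always $\Psi\ge2^{y_0}$. Markov's inequality bounds the probability by $e^{4p'T}2^{-D}\le e^{D/3}2^{-D}\le\frac12$. ∎

### C.3 Proof of Theorem 3

For large $C$, we have $p\le1$ and $D\ge12(2+\ln n)$. Also $D=\Theta(R_0)$ and $1/p=\Theta(B_0)$. In each part we verify the hypothesis of Lemma 6, either through Lemma 7 or by showing $\mathbb E\lambda_1(T)\le D/2$.

Let $Z_t$ be the largest sum of data at a single node over a given window of $t$ rounds. Since $\mathbb Ee^{Z_t}\le ne^{(e-1)pt}$, Jensen's inequality gives

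$$\mathbb EZ_t\le2pt+\ln n.\tag{10}$$

**(a)** We have $\mathbb E\lambda_1(T)\le(h+1)pT$. This is at most $D/2$ when $T\le D/(2(h+1)p)$.

**(b)** Split the nodes into cliques $0,\dots,2m$ of size $k+1$, with node 1 in clique $0$. The adversary maintains the counters of Lemma 7. Before each round, it selects clique $0$ and $m$ other cliques with $y_j=y_0$, and arranges them in a cycle. It deletes one edge $\{a_j,a'_j\}$ from each, and joins $a'_j$ to the node $a_{j'}$ of the next clique $j'$. The graph is $k$-regular. Since $k\ge2$, the selected cliques form one component, in which node 1 is connected to $(m+1)(k+1)-1>n/2$ other nodes.

Set $y'_j=y_j+1$ if some node in or adjacent to clique $j$ draws a $1$. This has probability at most $p'=(k+3)p$. Adjacent cliques have equal counters, so by induction every level in clique $j$ is at most $y_j$. The graph depends only on data from earlier rounds. Lemma 7 applies for $T\le D/(12(k+3)p)$.

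**(c)** Form $s=\lfloor(n-1)/h\rfloor$ disjoint groups of $h$ nodes other than node 1. In round $t$, join node 1 to group $t\bmod s$, with no other edges. Divide time into windows of $t_0=\min\{s,\lfloor1/p\rfloor\}$ rounds.

Within a window, each node other than node 1 has an edge in at most one round. A walk that enters such a node cannot leave it in that window. So a walk visits at most three nodes per window, and (10) gives

$$\mathbb E\lambda_1(T)\le3\lceil T/t_0\rceil(2+\ln n).$$

This is at most $D/2$ when $T\le t_0D/(12(2+\ln n))$. Finally, $t_0=\Omega(\min\{n/h,B_0\})$.

**(d)** Use Lemma 7 with $m=h$ and one counter per node, where $y_0$ belongs to node 1. Each counter first increases by its node's data point, so $p'=p$. The adversary then joins node 1 to the $h$ other nodes with the smallest $y'_j$, with no other edges. By induction, each node's level is at most its counter. Lemma 7 applies for $T\le D/(12p)$.

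**(e)** A walk that ends at node 1 visits at most two nodes. By (10), $\mathbb E\lambda_1(T)\le4pT+2\ln n$. This is at most $D/2$ when $T\le D/(12p)$. ∎
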